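\documentclass[12pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cB}{\overline{\mathbb{B}}}
\newcommand{\X}{{\bf X}}
\newcommand{\UU}{{\bf U}}
\newcommand{\U}{{\mathrm U}}
\newcommand{\x}{{\bf x}}
\newcommand{\uu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\bt}{{\boldsymbol\theta}}
\newcommand{\PP}{{\mathrm P}}
\newcommand{\E}{{\mathrm E}}

\title{{\sc Heavy Tails and the Volumes\\ of Center-Outward Quantile Regions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The volumes $V(p)$ of center-outward quantile regions were proposed by Beirlant et al.~(2019) as the basis of multivariate QQ plots. For a spherical distribution in $\R^d$ with extreme value index $\gamma$, $V(p)$ grows like $(1-p)^{-d\gamma}$, and minimum-volume regions never grow with a larger exponent. We show that center-outward regions can, and we determine their largest possible exponent for every $d\ge2$ and every $\gamma=1/\alpha>0$. It equals
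$$\max\Big\{\frac{d(d+1)}{2\alpha}-\frac{d-1}{2},\ \max_{0\le m\le d-1}\frac{(d-m)(m+1)}{\alpha+m}\Big\}.$$
The upper bound uses nothing but the tail of the norm. It is attained by regularly varying distributions with positive densities. As a consequence, the critical number of moments for the integrability of $V$ is $\lfloor d^2/4\rfloor+1$, against $d$ in the spherical case. In the plane, we also prove that the integral of $V$ is at most $\pi$ times the total variance, with equality only under spherical symmetry. The volume QQ plot of a standardized bivariate distribution therefore characterizes normality.
\end{abstract}

\section{Introduction}

On the real line, the decay of the tail and the growth of the quantile function determine each other. If $\PP(|X|>t)$ behaves like $t^{-1/\gamma}$, the interquantile interval of order $1-s$ has length of order $s^{-\gamma}$. This is why the slope of a Pareto QQ plot measures the extreme value index $\gamma$.

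In dimension $d\geq 2$, Beirlant et al.~(2019) replace these lengths with the volumes of center-outward quantile regions. Such regions are not selected for being small: their shape is imposed by a global monotonicity constraint. How large can that constraint force them to be, given the tail of the distribution? This paper finds the exact exponent.

\subsection{Center-outward quantile regions and their volumes}

Let $\UU$ have the spherical uniform distribution $\U_d$ on the open unit ball $\B_d$, so that $\|\UU\|$ is uniform on $(0,1)$ and independent of the uniformly distributed direction $\UU/\|\UU\|$. By McCann (1995), for any random vector $\X$ in $\R^d$ there is a convex $\Psi:\B_d\to\R$, unique up to a constant, such that $\nabla\Psi(\UU)$ is distributed as $\X$. The map ${\bf Q}_\pm:=\nabla\Psi$ is the {\it center-outward quantile function} of $\X$ (Chernozhukov et al.~2017; Hallin et al.~2021). The quantile region of order $p$ is $\partial\Psi(p\cB_d)$, and its volume is
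$$V(p):=\big|\partial\Psi(p\cB_d)\big|,\qquad 0<p<1,$$
where $|\cdot|$ denotes Lebesgue (outer) measure.\footnote{Thus $V(p)$ is the mass of $p\cB_d$ under the Monge--Amp\`ere measure $\mu_\Psi(E):=|\partial\Psi(E)|$. We use two standard facts about convex functions (Figalli 2017, Chapter 2): $\mu_{f+g}\geq\mu_f$, and $\mu_{f_k}\to\mu_f$ vaguely if $f_k\to f$ locally uniformly.} When $\X$ has a density locally bounded away from zero and infinity, this region is the one enclosed by the quantile contour of order $p$ (Figalli 2018).

If $\X$ is spherical, the regions are balls, and $V(p)=|\B_d|\,Q_R(p)^d$, with $Q_R$ the quantile function of $\|\X\|$.

\subsection{Volumes and tail heaviness}

Beirlant et al.~(2019, Section 4) expect the plot of $\log V(p)$ against $-\log(1-p)$ to be ultimately linear under heavy tails. In the spherical case its slope is $d\gamma$. For the minimum-volume sets behind the generalized quantiles of Einmahl and Mason (1992), $d\gamma$ is always an upper bound, because a ball of radius about $(1-p)^{-\gamma}$ is a competitor. No such comparison is available for center-outward regions.

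The closest work we know of concerns different objects. De Valk and Segers (2019) and Reber et al.~(2026) obtain tail limits of optimal transports when the reference measure is itself regularly varying, which excludes $\U_d$. Singha et al.~(2026) bound the growth of extreme geometric quantiles under minimal assumptions. For $\U_d$, the regularity theory of Figalli (2018) and del Barrio et al.~(2020) gives no rate as $p\to1$. The only general bound we are aware of is the elementary consequence \eqref{crude} of monotonicity, which limits the slope to $d^2\gamma$.

Put $\alpha=1/\gamma$ and
\begin{equation}\label{kappa}
\begin{gathered}
\kappa_*:=\frac{d(d+1)}{2\alpha}-\frac{d-1}{2},\qquad
\kappa_m:=\frac{(d-m)(m+1)}{\alpha+m},\\
\kappa(d,\alpha):=\max\{\kappa_*,\kappa_0,\ldots,\kappa_{d-1}\}.
\end{gathered}
\end{equation}
We prove that $\kappa(d,\alpha)$ is the largest possible slope. Each term corresponds to a shape of the extreme regions: a ball for $\kappa_0=d\gamma$, a cusp around one direction for $\kappa_*$, and a thickened disc of codimension $m$ for $\kappa_m$. The spherical slope $d\gamma$ is the largest one only when $d=2$ and $\gamma\le1/2$, or when $d=3$ and $\gamma=1/3$. As $\gamma\to0$, the largest slope is asymptotic to $\lfloor (d+1)^2/4\rfloor\gamma$. Table 1 gives some values.

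\begin{table}[ht]
\caption{The largest slope $\kappa(d,1/\gamma)$ and, in parentheses, the spherical slope $d\gamma$.}
\centering
\begin{tabular}{c c c c c}
\hline\hline
$\gamma$ & $d=2$ & $d=3$ & $d=4$ & $d=5$\\ \hline
$1/5$ & 0.40 (0.40) & 0.67 (0.60) & 1.00 (0.80) & 1.33 (1.00)\\
$1/3$ & 0.67 (0.67) & 1.00 (1.00) & 1.83 (1.33) & 3.00 (1.67)\\
$1$ & 2.50 (2.00) & 5.00 (3.00) & 8.50 (4.00) & 13.00 (5.00)\\ \hline\hline
\end{tabular}
\end{table}

\subsection{Outline of the paper}

Section 2 collects packing properties of the sections of a convex function. Section 3 proves the upper bound (Theorem~\ref{main}). Section 4 shows that it is attained under multivariate regular variation (Theorem~\ref{sharp}) and derives the moment condition for the integrability of $V$. Section 5 gives the sharp constant in the critical bivariate case, and its consequence for QQ plots.

\section{Symmetric sections of convex functions}

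Throughout, $n:=d-1$. We write $a\lesssim b$ for $a\leq Cb$, and $a\asymp b$ if also $b\lesssim a$. In this section, constants depend on $n$ only. Let $g:\R^n\to\R$ be strongly convex and let $\delta>0$. With $\Delta_vg(y):=g(y+v)+g(y-v)-2g(y)$, define
\begin{align*}
W(g,y,\delta)&:=\{v:\ \Delta_vg(y)\le\delta\},\\
\partial_\delta g(y)&:=\{q:\ g(z)\ge g(y)+\langle q,z-y\rangle-\delta\ \text{ for all } z\}.
\end{align*}
The {\it section} $W=W(g,y,\delta)$ is a symmetric convex body. Denote its polar by $W^\circ$; John's theorem gives $|W|\,|W^\circ|\asymp1$. We call $y+\frac1{200}W$ the {\it cell} of $y$. Two observations will be used repeatedly. First, $\Delta_{\lambda v}g\le\lambda\Delta_vg$ for $0\le\lambda\le1$. Second, after subtracting from $g$ a supporting affine function at $y$, we have
\begin{equation}\label{normal}
g(y)=0,\qquad g\ge0\ \text{ on }\R^n,\qquad g\le\delta\ \text{ on }y+W.
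\end{equation}

These sections are projections of Macbeath regions of the epigraph of $g$. The next proposition is a version for functions of known cap-covering arguments (Ewald et al.~1970; B\'ar\'any and Larman 1988). Part {\it (iii)} follows the idea of pairing a cap with a cap of the polar body, as in Arya et al.~(2022).

\begin{proposition}\label{pack}
Write $W(y):=W(g,y,\delta)$. Let $Y$ be a bounded set on which $|W(y)|\asymp\omega$, and let $y_1,\ldots,y_N$ be a maximal family of points of $Y$ with disjoint cells. Then
\begin{enumerate}
\item[\it (i)] the cell of any $y\in Y$ lies in one of the sets $y_k+\frac14W(y_k)$;
\item[\it (ii)] the sets $y_k+\frac34W(y_k)$ have bounded overlap;
\item[\it (iii)] $\big|\bigcup_k\partial_\delta g(y_k)\big|\gtrsim N\delta^n/\omega$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} We first show that
\begin{equation}\label{engulf}
\tfrac18W(y)\subset W(z)\subset3W(y)\qquad\text{for } z\in y+\tfrac34W(y).
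\end{equation}
If $v\in\frac14W(y)$, then \eqref{normal} gives $\Delta_vg(z)\le2\delta$, so $v/2\in W(z)$. If $v\in W(z)$, note that $y\pm v/2$ is the midpoint of $z\pm v$ and $2y-z$. Hence $\Delta_{v/2}g(y)\le\frac12\Delta_vg(z)+\Delta_{z-y}g(y)\le\frac32\delta$, and $v/3\in W(y)$.

The cell of $y\in Y$ meets the cell of some $y_k$. Applying \eqref{engulf} at a common point gives $W(y)\subset24W(y_k)$. The cell of $y$ therefore lies in $y_k+\frac{49}{200}W(y_k)$, which proves {\it (i)}. If $z\in y_k+\frac34W(y_k)$, the cell of $y_k$ lies in $z+8W(z)$, and $|W(z)|\lesssim\omega$. As the cells are disjoint and have volume $\asymp\omega$, {\it (ii)} follows.

For {\it (iii)}, fix $y\in Y$, assume \eqref{normal}, and put $W=W(y)$ and $K=\partial_\delta g(y)$, so that $0\in K$. Let $v\in\partial W$. Changing its sign if needed, we have $g(y+v)\ge\delta/2$, hence $g(y+rv)\ge r\delta/2-\delta$ for all real $r$. By the Hahn--Banach theorem, some $q\in K$ satisfies $\langle q,v\rangle=\delta/2$. Thus $K-K\supset\frac\delta2W^\circ$, and John's theorem provides $q_0$ with $q_0+\frac{\delta}{4n}W^\circ\subset K$. Put $K'(y):=q_0+\frac{\delta}{8n}W^\circ$. Since $|K'(y)|\gtrsim\delta^n/\omega$, it is enough to show that the sets $K'(y_k)$ have bounded overlap.

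Let $\Gamma(q,z):=g(z)+g^*(q)-\langle q,z\rangle\ge0$, with $g^*$ the Legendre transform, so that $K=\{q:\Gamma(q,y)\le\delta\}$. Let $q\in K'(y)$ and $Z(q):=\{z:\Gamma(q,z)\le3\delta\}$. The identity
$$\Gamma(q,y+v)+\Gamma(q,y-v)=2\Gamma(q,y)+\Delta_vg(y)$$
shows that $Z(q)$ contains the cell of $y$. On the other hand, for $z\in Z(q)$ and $\xi\in\frac{\delta}{8n}W^\circ$,
$$\langle\xi,z-y\rangle=\Gamma(q+\xi,y)+\Gamma(q,z)-\Gamma(q,y)-\Gamma(q+\xi,z)\le4\delta .$$
Hence $Z(q)\subset y+32nW$, and $Z(q)$ can contain only boundedly many of the disjoint cells. \qed\medskip

The second proposition compares two ordered convex functions.

\begin{proposition}\label{compare}
Let $G\le g$ be strongly convex, $W:=W(G,y,\delta)$, and $A\geq1$.
\begin{enumerate}
\item[\it (i)] Assume that $g-G\le A\delta$ on $y+\frac12W$, and let $0<\delta'\le\delta$. Then
$$W(g,y,\delta')\supset\frac{\delta'}{4(A+1)\delta}\,W,$$
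and the sets $\partial_{\delta'}g(z)$, $z\in y+\frac14W$, all lie in one translate of $4(A+2)\delta W^\circ$.
\item[\it (ii)] If $(g-G)(z)\ge2\delta$ for some $z\in y+\frac12W$, then $\int_{y+\frac34W}(g-G)\gtrsim\delta|W|$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Proof.} Subtract the same affine function from $g$ and $G$ so that $G$ satisfies \eqref{normal}. In {\it (i)}, we then have $0\le g\le(A+1)\delta$ on $y+\frac12W$. So $\Delta_vg(y)\le2(A+1)\delta$ for $v\in\frac12W$, which gives the inclusion. For $q\in\partial_{\delta'}g(z)$ and $v\in\frac14W$, we get $\langle q,v\rangle\le g(z+v)-g(z)+\delta'\le(A+2)\delta$. In {\it (ii)}, a supporting affine function at $z$ shows that $g\ge2\delta$ on at least half of $z+\frac14W$, while $G\le\delta$ there. \qed\medskip

To describe the shape of a symmetric convex body $W$, let $a_i(W)$ be the largest $a$ such that $W$ contains the centered ball of radius $a$ of some subspace of dimension $n-i+1$. The radii $a_1\le\ldots\le a_n$ are homogeneous and increasing in $W$. They satisfy $a_i(W\cap r\cB_n)=\min(a_i(W),r)$ and, by John's theorem, $|W|\asymp\prod_ia_i(W)$.

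\section{An upper bound for the volumes of center-outward quantile regions}

The following result requires no density and no regular variation.

\begin{theorem}\label{main}
Let $d\ge2$, $\alpha>0$ and $\varepsilon>0$. There is a constant $C=C(d,\alpha,\varepsilon)$ such that, for every $\X$ with $\PP(\|\X\|>t)\le t^{-\alpha}$ for all $t>0$,
$$V(1-s)\le C\,s^{-\kappa(d,\alpha)-\varepsilon},\qquad0<s<1.$$
\end{theorem}

The proof follows the sublevel sets of the Legendre transform of $\Psi$. These convex bodies expand at speed at least one. The tail of $\|\X\|$ controls the excess speed averaged over normal directions, whereas $V$ depends on the surface area of the part that moves fast. The two differ on nearly flat pieces of the boundary. A flat piece, however, does not widen as the body expands. We trace each flat direction back to the level at which it appeared, and use the tail bound at all those levels.\medskip

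\noindent\textbf{Proof.} Write $\kappa=\kappa(d,\alpha)$. Fix $\eta\in(0,1)$ and put $\Lambda:=s^{-\eta}$. Constants may now depend on $d$, $\alpha$ and $\eta$. The density of $\U_d$ is bounded below on $\B_d$, so
\begin{equation}\label{tail}
\big|\{\uu\in\B_d:\ \|\nabla\Psi(\uu)\|>t\}\big|\lesssim t^{-\alpha}.
\end{equation}
This is the only form in which the assumption is used.

Let $\x\in\partial\Psi(\uu)$ with $\|\uu\|\le1-s$. By monotonicity, $\|\nabla\Psi(\vv)\|\ge\|\x\|/2$ whenever $\|\vv-\uu\|<s$ and $\vv-\uu$ makes an angle at most $\pi/3$ with $\x$. These $\vv$ fill a volume $\asymp s^d$, so
\begin{equation}\label{crude}
\|\x\|\lesssim s^{-d/\alpha}.
\end{equation}
In particular, we may assume that $s$ is small, hence that $\Lambda$ is large.

\medskip\noindent{\it Step 1: sublevel sets.} Normalize $\Psi({\bf0})=0$ and let $\Phi(\x):=\sup_{\uu\in\B_d}\{\langle\uu,\x\rangle-\Psi(\uu)\}$. By \eqref{crude}, the subgradients of $\Psi$ on $\frac12\cB_d$ are bounded by a constant $C_1\geq 1$. Thus $\Phi$ is convex, $1$-Lipschitz, and
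$$\|\x\|/2-C_1\le\Phi(\x)\le\|\x\|+C_1.$$
For $t\ge t_*:=4C_1$, the convex body $L_t:=\{\Phi\le t\}$ lies between $\frac34t\cB_d$ and $3t\cB_d$. On $\{\Phi\ge t_*\}$, all subgradients of $\Phi$ have norm greater than $1/2$. Let $h_t$ be the support function of $L_t$. For $t_*\le t<t'$ and $\bt\in\mathbb S_{d-1}$, put
$$e_{t,t'}(\bt):=h_{t'}(\bt)-h_t(\bt)-(t'-t).$$
This is nonnegative because $L_t+(t'-t)\cB_d\subset L_{t'}$. We claim that
\begin{equation}\label{width}
\int_{\mathbb S_{d-1}}e_{t,t'}\lesssim t'\,t^{-\alpha}.
\end{equation}
Indeed, let $\x$ maximize $\langle\bt,\cdot\rangle$ over $L_t$. Then $\Phi(\x)=t$, and $r\bt\in\partial\Phi(\x)$ for some $r\in(\frac12,1]$. The subgradient inequality gives $h_{t'}(\bt)\le h_t(\bt)+(t'-t)/r$, whence $e_{t,t'}(\bt)\le2t'(1-r)$. For $r<\rho<1$, monotonicity shows that every subgradient of $\Psi$ at $\rho\bt$ has norm at least $h_t(\bt)\ge\frac34t$. Integrating in polar coordinates and using \eqref{tail} yields \eqref{width}.

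Let ${\mathcal R}:=\partial\Psi((1-s)\cB_d)$. Take $\x\in\partial\Psi(\uu)$ with $\|\uu\|\le1-s$ and $\Phi(\x)=T>t_*$. Then $\bt:=\uu/\|\uu\|$ is an outer normal to $L_T$ at $\x$, and the subgradient inequality gives $h_t(\bt)\le h_T(\bt)-(T-t)/\|\uu\|$. Therefore
\begin{equation}\label{fast}
e_{t,T}(\bt)\ge s(T-t),\qquad t_*\le t<T.
\end{equation}
The set $\{\Phi\le t_*\Lambda^2\}$ has volume $\lesssim\Lambda^{2d}$. By \eqref{crude} and the coarea formula, and since $\eta$ is arbitrary, the theorem will follow from
\begin{equation}\label{goal}
T\,{\mathcal H}^{n}({\mathcal R}\cap\partial L_T)\lesssim\Lambda^{2d}s^{-\kappa}\log^C(1/s)\qquad\text{for }\ t_*\Lambda^2\le T\lesssim s^{-d/\alpha}.
\end{equation}

\medskip\noindent{\it Step 2: passing to $\R^n$.} Fix such a $T$. Let $t_j:=T\Lambda^{j-J}$ for $0\le j\le J$, with $J$ chosen so that $t_*\le t_0<t_*\Lambda$. Then $2\le J\lesssim1$. For $y\in\R^n$, define
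\begin{gather*}
f_j(y):=h_{t_j}(y,1)-t_j\sqrt{1+\|y\|^2},\qquad e_j:=f_{j+1}-f_j,\\
g_j(y):=f_j(y)+t_j\|y\|^2,\qquad G_j(y):=f_j(y)+t_{j+1}\|y\|^2.
\end{gather*}
The function $f_j$ is $4t_j$-Lipschitz, and $f_j+\frac12t_j\|y\|^2$ is convex. So $g_j$ and $G_j$ are strongly convex, and
$$0\le g_{j+1}-G_j=e_j\le3t_{j+1}(1+\|y\|).$$
By \eqref{width},
\begin{equation}\label{mass}
\int_{\|y\|\le\sqrt n+2}e_j\lesssim t_{j+1}t_j^{-\alpha}.
\end{equation}

Cover ${\mathcal R}\cap\partial L_T$ by $2d$ pieces, according to the position and sign of a largest coordinate of $\bt$ in absolute value. By symmetry, it suffices to treat the piece where $\bt$ is a positive multiple of $(y,1)$ with $y\in[-1,1]^n$. This piece is a Lipschitz graph over its first $n$ coordinates, and those coordinates form a subgradient of $h_T(\cdot,1)$ at $y$. By \eqref{fast}, $y$ belongs to
$$Y:=\{y\in[-1,1]^n:\ e_{J-1}(y)\ge sT/2\}.$$
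As $g_J-h_T(\cdot,1)$ is convex, the area of the piece is $\lesssim|\partial g_J(Y)|$.

\medskip\noindent{\it Step 3: choosing a section at each level.} We have
$$t_{j+1}\|v\|^2\le\Delta_vG_j\le t_{j+1}(8\|v\|+2\|v\|^2).$$
Hence, with $\sigma=\delta/t_{j+1}$,
\begin{equation}\label{balls}
\tfrac1{10}\min(\sigma,\sqrt\sigma)\,\cB_n\subset W(G_j,y,\delta)\subset\sqrt\sigma\,\cB_n.
\end{equation}
Put $A:=3(2+\sqrt n)$. For $y\in Y$, consider the condition
\begin{equation}\label{test}
e_j\le A\delta\quad\text{on }\ y+\tfrac12W(G_j,y,\delta).
\end{equation}
By \eqref{balls}, it holds whenever $\delta\ge t_{j+1}$. Start from $\delta_J:=sT/(4A)$. For $j=J-1,\ldots,1$, let $\delta_j$ be the first of $\delta_{j+1},2\delta_{j+1},4\delta_{j+1},\ldots$ that satisfies \eqref{test}. Let $\delta_0$ be the first of $\delta_1,2\delta_1,\ldots$ that is at least $t_1$. Then \eqref{test} holds with $\delta=\delta_j$ for all $j<J$. Set
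$$\sigma_j:=\delta_j/t_{j+1},\qquad W_j:=W(G_j,y,\delta_j),\qquad\widetilde W_j:=W(g_j,y,\delta_j).$$
Call level $j$ {\it active} if $\delta_j>\delta_{j+1}$. An active level has $\sigma_j<2$. Level $J-1$ is active, because $e_{J-1}(y)>A\delta_J$.

From $\Delta_vG_j=\Delta_vg_j+2(t_{j+1}-t_j)\|v\|^2$ and $\Delta_vg_j\ge t_j\|v\|^2$, we obtain
\begin{equation}\label{radii}
\tfrac12\big(\widetilde W_j\cap\sqrt{\sigma_j}\,\cB_n\big)\subset W_j\subset\widetilde W_j\subset\sqrt{\Lambda\sigma_j}\,\cB_n.
\end{equation}
All the $\delta_j$ lie in $[\delta_J,2T]$, so the radii of $W_j$ and $\widetilde W_j$ lie between two fixed powers of $s$. We can thus split $Y$ into $\lesssim\log^C(1/s)$ classes, on each of which every $\delta_j$ is constant and every $a_i(W_j)$ and $a_i(\widetilde W_j)$ varies by a factor at most two. From now on, $Y$ denotes one nonempty class. It remains to show that
\begin{equation}\label{goal2}
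T\,|\partial g_J(Y)|\lesssim\Lambda^{2d}s^{-\kappa}.
\end{equation}

Fix a point of $Y$. Let $a_{ij}$ and $\omega_j$ be the radii and the volume of $W_j$ at that point, and let $\tilde a_{ij}$ and $\tilde\omega_j$ be those of $\widetilde W_j$. Let $N_j$ and $\widetilde N_j$ be the sizes of maximal families in $Y$, as in Proposition~\ref{pack}, for $(G_j,\delta_j)$ and $(g_j,\delta_j)$. Define
$$S_j:=N_j\delta_j^n/\omega_j,\qquad b_{ij}:=\sigma_j/a_{ij}^2\ge1,\qquad m_j:=\#\{i:\ b_{ij}>100\}.$$
Here $S_j$ plays the role of a surface area, and $m_j$ counts the flat directions at level $j$. The $b_{ij}$ decrease in $i$. Since $\sigma_0\geq1$, \eqref{balls} gives $m_0=0$.

\medskip\noindent{\it Step 4: consecutive levels.} Let $1\le j\le J$. Cover $Y$ by the $N_{j-1}$ sets of Proposition~\ref{pack}{\it (i)}, and apply Proposition~\ref{compare}{\it (i)} to $G_{j-1}\le g_j$ on each of them. This gives
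\begin{equation}\label{cover}
\Big|\bigcup_{y\in Y}\partial_{\delta_j}g_j(y)\Big|\lesssim S_{j-1}.
\end{equation}
In particular, $|\partial g_J(Y)|\lesssim S_{J-1}$.

Now let $1\le j\le J-1$. By \eqref{cover} and Proposition~\ref{pack}{\it (iii)}, $\widetilde N_j\delta_j^n/\tilde\omega_j\lesssim S_{j-1}$. Since $W_j\subset\widetilde W_j$, Proposition~\ref{pack}{\it (i)} also gives $N_j\omega_j\lesssim\widetilde N_j\tilde\omega_j$. Hence $S_j\lesssim(\tilde\omega_j/\omega_j)^2S_{j-1}$. By \eqref{radii}, $\tilde a_{ij}\le2a_{ij}$ for $i\le m_j$, and $\tilde a_{ij}\le10\sqrt\Lambda\,a_{ij}$ for $i>m_j$. Therefore
\begin{equation}\label{area}
S_j\lesssim\Lambda^{n-m_j}S_{j-1}.
\end{equation}
The inclusion in Proposition~\ref{compare}{\it (i)} gives $\tilde a_{ij}\gtrsim(\delta_j/\delta_{j-1})\,a_{i,j-1}$. Consequently,
\begin{equation}\label{flat}
b_{ij}\lesssim\frac{\delta_{j-1}}{\Lambda\delta_j}\,b_{i,j-1}=\frac{\sigma_{j-1}}{\Lambda^2\sigma_j}\,b_{i,j-1}\qquad\text{for } i\le m_j.
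\end{equation}
If $m_j>m_{j-1}$, then \eqref{flat} with $i=m_j$ forces $\delta_{j-1}\gtrsim\Lambda\delta_j$. As $\Lambda$ is large,
\begin{equation}\label{birth}
m_j>m_{j-1}\quad\text{implies that level $j-1$ is active.}
\end{equation}

The tail assumption enters at the active levels. Put
$$M_j:=\Lambda^{-2\alpha}\,t_{j+1}^\alpha\,\sigma_jN_j\omega_j,\qquad M_j':=M_j/N_j.$$
We claim that
\begin{equation}\label{moment}
N_j\omega_j\lesssim1\quad\text{and}\quad M'_j\le M_j\lesssim1\qquad\text{if $j$ is active.}
\end{equation}
The first bound holds because the cells are disjoint and $\sigma_j<2$. For $j=0$, the second follows from $t_1\lesssim\Lambda^2$. For $j\ge1$, condition \eqref{test} fails at $\delta_j/2$. So, for each $y\in Y$, $e_j$ exceeds $A\delta_j/2\ge2\delta_j$ somewhere in $y+\frac12W_j$. Propositions~\ref{compare}{\it (ii)} and~\ref{pack}{\it (ii)}, together with \eqref{mass}, give $N_j\omega_j\delta_j\lesssim t_{j+1}t_j^{-\alpha}$. This proves \eqref{moment}.

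\medskip\noindent{\it Step 5: induction on the number of flat directions.} Let $P_j:=\prod_ib_{ij}$ and ${\mathcal V}_j:=t_{j+1}S_j$. Since $\omega_j^2\asymp\sigma_j^n/P_j$,
\begin{equation}\label{dict}
{\mathcal V}_j\asymp t_{j+1}^d\,N_j\omega_j\,P_j.
\end{equation}
For $0\le m\le n$, define
$$\theta_m:=\frac{d-m}{\alpha+m},\qquad\Pi_j(m):=M_j^{\min(\theta_m,1)}\,(M_j')^{\max(\theta_m-1,0)}.$$
As $\theta_m$ decreases in $m$, \eqref{moment} shows that $\Pi_j(m')\lesssim\Pi_j(m)\lesssim1$ when $j$ is active and $m'\le m$. We prove by induction on $m_j$ that
\begin{equation}\label{claim}
{\mathcal V}_j\lesssim\Lambda^{2d}\,\sigma_j^{-\kappa}\,\Pi_j(m_j)\qquad\text{for every active } j.
\end{equation}

Suppose that $m_j=0$, so that $P_j\asymp1$ and $\omega_j\asymp\sigma_j^{n/2}$. By \eqref{dict},
$$\frac{{\mathcal V}_j}{\Lambda^{2d}\,\Pi_j(0)}\asymp
\begin{cases}
\sigma_j^{-\theta_0}(N_j\omega_j)^{1-\theta_0}\lesssim\sigma_j^{-\kappa_0}&\text{if }\theta_0\le1,\\[1mm]
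\sigma_j^{-\theta_0}\,\omega_j^{1-\theta_0}\asymp\sigma_j^{-\kappa_*}&\text{if }\theta_0>1.
\end{cases}$$
This gives \eqref{claim}, since $\sigma_j<2$.

Suppose next that $m:=m_j\ge1$. Let $k<j$ be the last level with $m_k<m$. It exists because $m_0=0$, and it is active by \eqref{birth}. Put
$$\tau:=\Lambda^{j-k},\qquad\lambda:=\sigma_k/\sigma_j,\qquad\nu:={\mathcal V}_j/{\mathcal V}_k.$$
All levels in $(k,j]$ have at least $m$ flat directions. Iterating \eqref{area} and \eqref{flat} at most $J\lesssim1$ times gives
$$\nu\lesssim\tau^{d-m},\qquad b_{ij}\lesssim\lambda\tau^{-2}\,b_{ik}\quad(i\le m).$$
Taking $i=m$ shows that $\lambda\gtrsim1$. For $i>m$, both $b_{ij}$ and $b_{ik}$ lie in $[1,100]$. So $P_j/P_k\lesssim(\lambda\tau^{-2})^m$, and
\begin{align*}
\frac{M_j}{M_k}&\asymp\nu\,\tau^{\alpha-d}\lambda^{-1}\frac{P_k}{P_j}\gtrsim\nu\,\tau^{\alpha-d+2m}\lambda^{-m-1},\\
\frac{M'_j}{M'_k}&\asymp\tau^\alpha\lambda^{-(d+1)/2}\Big(\frac{P_k}{P_j}\Big)^{1/2}\gtrsim\tau^{\alpha+m}\lambda^{-(d+1+m)/2}.
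\end{align*}
If $\theta_m\le1$, it follows that
$$\nu\,\frac{\Pi_k(m)}{\Pi_j(m)}\lesssim\nu^{1-\theta_m}\,\tau^{\theta_m(d-\alpha-2m)}\lambda^{\kappa_m}\lesssim\tau^{d-m-\theta_m(\alpha+m)}\lambda^{\kappa_m}=\lambda^{\kappa_m}.$$
If $\theta_m>1$, the powers of $\nu$ and $\tau$ cancel, and the same ratio is $\lesssim\lambda^\zeta$ with
$$\zeta=m+1+\frac{(d-\alpha-2m)(d+1+m)}{2(\alpha+m)}.$$
In that case $\alpha<d-2m$, so $(d+1+m)/(\alpha+m)\le(d+1)/\alpha$, and
$$\zeta\le\kappa_*+m-m(d+1)/\alpha\le\kappa_*.$$
In both cases, ${\mathcal V}_j/\Pi_j(m)\lesssim\lambda^\kappa\,{\mathcal V}_k/\Pi_k(m)$. The induction hypothesis at $k$, with $\Pi_k(m_k)\lesssim\Pi_k(m)$, now yields \eqref{claim}.

Finally, level $J-1$ is active and $\sigma_{J-1}\gtrsim s$. Thus $T|\partial g_J(Y)|\lesssim{\mathcal V}_{J-1}\lesssim\Lambda^{2d}s^{-\kappa}$. This is \eqref{goal2}, and \eqref{goal} follows. \qed

\section{Volumes under multivariate regular variation}

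The exponent in Theorem~\ref{main} cannot be lowered, even within the regularly varying models\footnote{That is, given $\|\X\|>t$, the pair $(\|\X\|/t,\X/\|\X\|)$ converges in distribution, as $t\to\infty$, to a Pareto variable with survival function $x^{-1/\gamma}$ and an independent direction. The distribution of that direction is the spectral measure.} used in risk measurement.

\begin{theorem}\label{sharp}
Let $d\ge2$ and $\gamma=1/\alpha>0$. Every regularly varying $\X$ with extreme value index $\gamma$ satisfies
$$\limsup_{p\to1}\frac{\log V(p)}{-\log(1-p)}\le\kappa(d,\alpha).$$
For some such $\X$, with an everywhere positive density, the ratio converges to $\kappa(d,\alpha)$.
\end{theorem}

\noindent\textbf{Proof.} For each $\alpha'<\alpha$, a multiple of $\X$ satisfies the assumption of Theorem~\ref{main} with exponent $\alpha'$. The upper bound follows by continuity of $\kappa(d,\cdot)$.

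For the second statement, we may ignore the terms $\kappa_m$ with $m\ge1$ and $\alpha\le m+2$. Indeed, for those terms,
$$\kappa_m\le(d-m)\frac{m+2}{2\alpha}\le\frac{d(m+2)}{2\alpha}-\frac m2\le\max(\kappa_0,\kappa_*),$$
because the third expression is affine in $m$, equals $\kappa_0$ at $m=0$, and equals $\kappa_*$ at $m=d-1$. The slope $\kappa_0$ is attained by the spherical Student distribution with $\alpha$ degrees of freedom. For each remaining term, we first construct a potential $\Psi_0$, with volumes $V_0$, and then regularize it.

\medskip\noindent{\it The cusp.} Write $\uu=(y,u_d)$ and $w(\uu):=1-u_d-\|y\|^2/4$. This function is concave, and $w\ge(1-u_d)/2\ge\|y\|^2/4$ on $\B_d$. Let $\beta:=(d+1)/(2\alpha)$ and $\Psi_0:=F(w)$, where $F'(w)=-w^{-\beta}$. Then $\Psi_0$ is convex, and
$$\nabla\Psi_0=w^{-\beta}\,(y/2,\,1).$$
Rescaling $y$ by $\sqrt r$ and $w$ by $r$ shows that $\U_d(w<r)\sim c\,r^{(d+1)/2}$ as $r\to0$, for some $c>0$. So $\nabla\Psi_0(\UU)$ is regularly varying with index $\gamma$, and its spectral measure is a point mass. For small $s$, the set $\{\|y\|\le\sqrt s,\ 2s\le w\le4s\}$ lies in $(1-s)\cB_d$. Its image has volume $\asymp s^{-d\beta+(d-1)/2}$. Hence $V_0(1-s)\gtrsim s^{-\kappa_*}$.

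\medskip\noindent{\it The disc of codimension $m$.} Let $1\le m\le d-1$ and $\alpha>m+2$, so that $\beta:=(\alpha+m)/(m+1)>2$. For $\uu=(\uu',\uu'')\in\R^{d-m}\times\R^m$, define the convex function
$$\Psi_0(\uu):=\sup_{R\ge e^2}\Big\{R(\|\uu'\|-1)+\frac{\|\uu''\|}{\log R}-\frac{R^{1-\beta}}{\beta-1}\Big\}.$$
The derivative in $R$ of the expression in braces, multiplied by $R\log^2R$, is strictly decreasing. There is thus a unique maximizer $R(\uu)$ and, for $R\geq e^2$,
\begin{equation}\label{disc}
R(\uu)>R\quad\Longleftrightarrow\quad1-\|\uu'\|+\frac{\|\uu''\|}{R\log^2R}<R^{-\beta}.
\end{equation}
Almost everywhere, the first block of $\nabla\Psi_0$ is $R(\uu)\,\uu'/\|\uu'\|$, and the second has norm at most $1/2$.

Since $\beta>2$, we have $\|\uu''\|^2=o(R^{-\beta})$ on the set \eqref{disc}. The constraint $\|\uu\|<1$ therefore reduces asymptotically to $\|\uu'\|<1$, and
$$\PP(R(\UU)>R)\sim c\,R^{-\beta}\big(R^{1-\beta}\log^2R\big)^m=c\,R^{-\alpha}\log^{2m}R.$$
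So $\nabla\Psi_0(\UU)$ is regularly varying with index $\gamma$. Its spectral measure is uniform on the unit sphere of $\R^{d-m}\times\{{\bf0}\}$. For a unit vector $\bt\in\R^{d-m}$, the subdifferential of $\Psi_0$ at $((1-R^{-\beta})\bt,{\bf0})$ contains $\{R\bt\}\times(\log R)^{-1}\cB_m$. Letting $R$ range up to $s^{-1/\beta}$ gives
$$V_0(1-s)\gtrsim s^{-\kappa_m}\log^{-m}(1/s).$$

\medskip\noindent{\it Regularization.} With $r=\|\uu\|$, let
$$\Psi_1:=\Psi_0+(1+r)\log(1+r)+(1-r)\log(1-r).$$
The added function has Hessian at least $2{\bf I}$. Its radial derivative tends to infinity as $r\to1$, but has moments of all orders under $\U_d$. Thus $\partial\Psi_1$ maps $\B_d$ onto $\R^d$, and the volumes of $\Psi_1$ are at least $V_0$.

By Greene and Wu (1979), a strongly convex function can be approximated, within any prescribed positive continuous error $\epsilon(\cdot)$, by a smooth function with positive definite Hessian. Let $\Psi$ be such an approximation of $\Psi_1$, with $\epsilon(\vv)\le(1-\|\vv\|)^2/20$. Let $\x\in\partial\Psi_1(\uu)$ and $s=1-\|\uu\|$. On the sphere of radius $s/2$ about $\uu$, the function $\Psi_1-\langle\x,\cdot\rangle$ exceeds its value at $\uu$ by at least $s^2/4$, while $\epsilon<s^2/8$ on the enclosed ball. Hence $\Psi-\langle\x,\cdot\rangle$ has a minimum inside that ball. It follows that $\nabla\Psi$ is a diffeomorphism from $\B_d$ onto $\R^d$, and that its volumes satisfy $V(1-s/2)\ge V_0(1-s)$ for all $s$. In particular, $\X:=\nabla\Psi(\UU)$ has a positive density.

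Locally uniform convergence of convex functions implies convergence of their gradients in $L^{\alpha+1}_{\rm loc}$. Taking $\epsilon$ small enough on successive spherical shells, we can therefore also arrange that $\E\|\X-\nabla\Psi_0(\UU)\|^{\alpha+1}<\infty$. Then $\X$ is regularly varying with index $\gamma$. Applying this to the largest term in \eqref{kappa} completes the proof. \qed\medskip

For a spherical distribution, the mean volume $\int_0^1V(p)\,dp$ equals $|\B_d|\,\E\|\X\|^d$, so $d$ moments make it finite. In general, more are needed as soon as $d\ge4$.

\begin{corollary}\label{mean}
Let $\alpha_d:=\lfloor d^2/4\rfloor+1$. For every $\alpha>\alpha_d$,
$$\int_0^1V(p)\,dp\le C(d,\alpha)\,\big(\E\|\X\|^\alpha\big)^{d/\alpha}.$$
For every $0<\alpha<\alpha_d$, there is an $\X$ with a positive density, $\E\|\X\|^\alpha<\infty$, and $\int_0^1V(p)\,dp=\infty$.
\end{corollary}

\noindent\textbf{Proof.} We have $\kappa_*<1$ if and only if $\alpha>d$, and $\kappa_m<1$ if and only if $\alpha>(m+1)(d-m-1)+1$. The largest of these thresholds is $\alpha_d$. The first statement follows from Theorem~\ref{main}, Markov's inequality and scaling. For the second, apply Theorem~\ref{sharp} with $\alpha<1/\gamma<\alpha_d$. \qed\medskip

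Since only \eqref{tail} was used, the same argument gives an inequality for all convex functions on the ball:
$$\int_{\B_d}(1-\|\uu\|)^q\,d\mu_\Psi(\uu)\le C(d,\alpha,q)\,\Big(\int_{\B_d}\|\nabla\Psi\|^\alpha\Big)^{d/\alpha}\qquad\text{if } q>\kappa(d,\alpha).$$
By Theorem~\ref{sharp}, it fails for every $q<\kappa(d,\alpha)$.

\section{Quantile plots in dimension two}

For $d=2$, Corollary~\ref{mean} extends to the critical order $\alpha_2=2$, with an optimal constant. The bound involves the {\it risk surface} $\uu\mapsto\langle\uu,{\bf Q}_\pm(\uu)\rangle$ of Beirlant et al.~(2019). The proof uses, in polar coordinates, the classical fact that a planar Hessian determinant is a double divergence of a quadratic form in the gradient (see, e.g., Iwaniec 2001).

\begin{theorem}\label{plane}
Let $d=2$ and $\E\|\X\|^2<\infty$. Then
\begin{enumerate}
\item[\it (i)] $\displaystyle\int_0^1V(p)\,dp\le\pi\,\E\big[\langle\UU,{\bf Q}_\pm(\UU)\rangle^2/\|\UU\|^2\big]$;
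\item[\it (ii)] $\displaystyle\int_0^1V(p)\,dp\le\pi\,\E\|\X-\E\X\|^2$, with equality if and only if $\X-\E\X$ is spherical.
\end{enumerate}
\end{theorem}

\noindent\textbf{Proof.} In polar coordinates $(r,\vartheta)$, let $a:=\partial_r\Psi$ and $b:=r^{-1}\partial_\vartheta\Psi$ be the radial and tangential components of $\nabla\Psi$. Assume first that $\Psi$ is smooth. By Green's formula, an integration by parts, and $\partial_\vartheta a=\partial_r(rb)$,
$$V(r)=\frac12\int_0^{2\pi}\big(a^2+b^2+a\,\partial_\vartheta b-b\,\partial_\vartheta a\big)\,d\vartheta=\frac12\int_0^{2\pi}\big(a^2-\partial_r(rb^2)\big)\,d\vartheta.$$
Integrate over $r\in(0,p)$ and drop the nonpositive boundary term. Since $d\U_2=dr\,d\vartheta/(2\pi)$, this gives
$$\int(p-\|\uu\|)_+\,d\mu_\Psi(\uu)=\int_0^pV(r)\,dr\le\pi\int_{p\B_2}a^2\,d\U_2.$$
The inequality extends to every convex $\Psi$ by mollification: the Monge--Amp\`ere measures converge vaguely, and the gradients converge boundedly almost everywhere on $p\cB_2$. Letting $p\to1$ proves {\it (i)}.

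Volumes are translation invariant, so in {\it (ii)} we may assume that $\E\X={\bf0}$. The inequality follows from {\it (i)} and $\|\nabla\Psi\|^2=a^2+b^2$. Equality forces $b=0$ almost everywhere, so that $\Psi$ is radial and $\X$ is spherical. Conversely, a spherical $\X$ has $V=\pi Q_R^2$, which gives equality. \qed\medskip

Beirlant et al.~(2019) assess normality by plotting volumes against their Gaussian values. That plot is a single curve, and one might expect many distributions to pass such a check. In the plane, once the scale is fixed, only the normal does.

\begin{corollary}
Let $d=2$ and $\E\|\X-\E\X\|^2=2$. Then $V(p)=-2\pi\log(1-p)$ for all $p$ if and only if $\X-\E\X\sim{\mathcal N}({\bf0},{\bf I})$.
\end{corollary}

\noindent\textbf{Proof.} These are the volumes of the standard normal distribution, and they integrate to $2\pi$. If $\X$ has these volumes, then $\X-\E\X$ is spherical by Theorem~\ref{plane}{\it (ii)}, and $V=\pi Q_R^2$ identifies its radial distribution. \qed

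\section{Conclusion}

We have determined the largest slope of the center-outward volume plot that is compatible with a given extreme value index. Dividing that slope by $d$ can overstate $\gamma$, by a factor tending to $(d+1)/2$ as $\gamma\to\infty$ and to $\lfloor(d+1)^2/4\rfloor/d$ as $\gamma\to0$. There is no general bound in the other direction, since a distribution carried by a line has $V\equiv0$. The slope thus reflects the geometry of extremal dependence as well as tail heaviness.

Our results concern population volumes. The sampling behavior of the plot is not addressed here, nor is the question whether the factor $s^{-\varepsilon}$ in Theorem~\ref{main} can be replaced with a power of $\log(1/s)$.

\section*{Bibliography}

\noindent Arya, R., Arya, S., da Fonseca, G.D., and Mount, D.M. (2022). Optimal bound on the combinatorial complexity of approximating polytopes. {\it ACM Transactions on Algorithms}, 18(4).\smallskip

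\noindent B\'ar\'any, I. and Larman, D.G. (1988). Convex bodies, economic cap coverings, random polytopes. {\it Mathematika}, 35, 274--291.\smallskip

\noindent Beirlant, J., Buitendag, S., del Barrio, E., and Hallin, M. (2019). Center-outward quantiles and the measurement of multivariate risk. arXiv:1912.04924.\smallskip

\noindent Chernozhukov, V., Galichon, A., Hallin, M., and Henry, M. (2017). Monge--Kantorovich depth, quantiles, ranks and signs. {\it Annals of Statistics}, 45, 223--256.\smallskip

\noindent del Barrio, E., Gonz\'alez-Sanz, A., and Hallin, M. (2020). A note on the regularity of optimal-transport-based center-outward distribution and quantile functions. {\it Journal of Multivariate Analysis}, 180, 104671.\smallskip

\noindent de Valk, C. and Segers, J. (2019). Tails of optimal transport plans for regularly varying probability measures. arXiv:1811.12061.\smallskip

\noindent Einmahl, J. and Mason, D.M. (1992). Generalized quantile processes. {\it Annals of Statistics}, 20, 1062--1078.\smallskip

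\noindent Ewald, G., Larman, D.G., and Rogers, C.A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. {\it Mathematika}, 17, 1--20.\smallskip

\noindent Figalli, A. (2017). {\it The Monge--Amp\`ere Equation and Its Applications}. European Mathematical Society, Z\"urich.\smallskip

\noindent Figalli, A. (2018). On the continuity of center-outward distribution and quantile functions. {\it Nonlinear Analysis}, 177, 413--421.\smallskip

\noindent Greene, R.E. and Wu, H. (1979). $C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions. {\it Annales Scientifiques de l'\'Ecole Normale Sup\'erieure}, 12, 47--84.\smallskip

\noindent Hallin, M., del Barrio, E., Cuesta-Albertos, J., and Matr\'an, C. (2021). Distribution and quantile functions, ranks and signs in dimension $d$: a measure transportation approach. {\it Annals of Statistics}, 49, 1139--1165.\smallskip

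\noindent Iwaniec, T. (2001). On the concept of the weak Jacobian and Hessian. In {\it Papers on Analysis}, Report of the University of Jyv\"askyl\"a, 83, 181--205.\smallskip

\noindent McCann, R.J. (1995). Existence and uniqueness of monotone measure-preserving maps. {\it Duke Mathematical Journal}, 80, 309--323.\smallskip

\noindent Reber, A., Sabourin, A., Segers, J., and de Valk, C. (2026). Zero-couplings of infinite measures with cyclically monotone support and multivariate regular variation. arXiv:2605.10491.\smallskip

\noindent Singha, S., Kratz, M., and Vadlamani, S. (2026). Extreme geometric quantiles under minimal assumptions, with a connection to Tukey depth. arXiv:2603.04347.

\end{document}
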